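\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bd}{\mathbf}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf The Smallest Spectral Radius of a Lightly Truncated Circular Unitary Matrix over All Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Remove $k$ rows and the corresponding columns from an $n\times n$ Haar unitary matrix. When $k\to\infty$ and $k=n^{o(1)}$, the known limit laws show that the remaining block has spectral radius $1-n^{-1+o(1)}$ in probability. The last case, with $k$ between $\log n$ and $(\log n)^3$, was settled by Miao and Qi~\cite{MQ}. We determine how small the spectral radius can be if the orthonormal basis is chosen after the matrix is seen. If $k\to\infty$ and $k/\log n\to c\in[0,\infty]$, the minimum over all bases is $1-n^{\beta(c)-1+o(1)}$ in probability, where
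\[
\beta(c)=\min\Big\{\frac{\sqrt{1+2\pi^2c^2}-1}{2},\ c\log 2,\ 1\Big\}.
\]
Moreover, with probability tending to one, the least $k$ for which some basis gives a nilpotent block is $\log_2 n+O(\sqrt{\log n}\,\log\log n)$.
\end{abstract}

\section{Introduction}\label{intro}

Extreme eigenvalues are among the most studied statistics of large random matrices. In the Gaussian unitary ensemble the largest eigenvalue obeys the law of Tracy and Widom~\cite{TW}. For a non-Hermitian matrix $\bd A$ the usual substitute is the spectral radius $\rho(\bd A)$, the largest modulus of an eigenvalue. Rider~\cite{Rider} found that it has a Gumbel limit in the complex Ginibre ensemble.

Let $\bd U$ be an $n\times n$ circular unitary matrix, that is, a Haar distributed element of the unitary group. Let $\bd A$ be the block that remains when its last $k$ rows and columns are removed. This block models a chaotic quantum system in which $k$ of the $n$ states are absorbed at each step, and $1-\rho(\bd A)$ measures the slowest rate of decay. \.Zyczkowski and Sommers~\cite{ZS} computed the joint density of the eigenvalues of $\bd A$.

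The limit laws of $\rho(\bd A)$ are now completely known when $n-k\to\infty$. Jiang and Qi~\cite{JQ} obtained a Gumbel limit for $k/n$ bounded away from $0$ and $1$. Gui and Qi~\cite{GQ} treated all other orders of $k$ except those between $\log n$ and $(\log n)^3$, and Miao and Qi~\cite{MQ} closed that gap. The limit is Gumbel if $k\to\infty$ and reversed Weibull if $k$ is fixed. More recently, Ma and Meng~\cite{MM1,MM2} have studied the rate of convergence, given a single normalization for all $k$, and found the limit law of the rightmost eigenvalue.

By the invariance of Haar measure, these results hold in every orthonormal basis that is independent of $\bd U$. Under light truncation, meaning $k=o(n)$, they say in particular that some eigenvalue stays close to the unit circle. We ask how far this conclusion can be strengthened. Does it hold in all bases at once? If it does not, how small can the spectral radius be made? Equivalently, we look for the best position of a $k$-dimensional absorbing subspace.

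The compressions of a given normal matrix to subspaces have been studied in matrix analysis; see Choi, Kribs and \.Zyczkowski~\cite{CKZ} and Holbrook, Mudalige and Pereira~\cite{HMP}. We know of no earlier estimate for the smallest spectral radius of a compression of $\bd U$, other than the value given by a fixed basis.

The answer changes exactly where the range left open in~\cite{GQ} begins. For $k\to\infty$ with $k=o(\log n)$, no basis improves the exponent in $1-\rho(\bd A)=n^{-1+o(1)}$. For $k\sim c\log n$ with $c>0$, the best basis gains a power of $n$, and we find that power. Slightly above $k=\log_2n$, the best basis gives spectral radius exactly zero, although a fixed basis still gives $1-n^{-1+o(1)}$.

We state the results in section~\ref{main}. Section~\ref{proof} contains the lemmas, followed by the proofs of the theorems.

\section{Main Results}\label{main}

We first recall the result for a fixed basis. Consider the condition
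\begin{equation}\label{cc}
k_n\to\infty\quad\mbox{and}\quad \frac{k_n(\log n)^3}{n}\to0,
\end{equation}
and let $\lambda_n\in(0,1)$ solve
\[
k_n(\lambda-1-\log\lambda)+2\log(1-\lambda)=\log\frac{n}{\sqrt{2\pi}\,k_n^{3/2}}.
\]

\begin{theorem}[Miao and Qi~\cite{MQ}]\label{known}
Let $\bd A$ be the upper left block of $\bd U$ of order $n-k_n$. Put $A_n=(1-k_n\lambda_n/n)^{1/2}$ and $B_n=\lambda_n/(2A_nn(1-\lambda_n))$. If \eqref{cc} holds, then $P(\rho(\bd A)\le A_n+B_nx)\to\exp(-e^{-x})$ for every real $x$.
\end{theorem}

\noindent{\bf Remark 1.} The constant $\sqrt{2\pi}$ is the one used in the proof in~\cite{MQ}. The defining equation there displays $2\pi$, and the difference plays no role below. Lemma 3.5 of~\cite{MQ} gives $k_n(1-\lambda_n)\to\infty$, so $B_n=o(1-A_n)$. Also $\log\lambda_n=o(\log n)$. Hence
\begin{equation}\label{fixed}
\frac{\log(1-\rho(\bd A))}{\log n}\to-1\ \mbox{ in probability, if } k_n\to\infty \mbox{ and } k_n=n^{o(1)}.
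\end{equation}

For $1\le k<n$, a {\it $k$-truncation} of $\bd U$ is the upper left block of order $n-k$ of $\bd V^*\bd U\bd V$, where $\bd V$ is any unitary matrix, possibly depending on $\bd U$. Define
\[
\rho_{n,k}=\min\{\rho(\bd A):\bd A\mbox{ is a $k$-truncation of }\bd U\}.
\]
The minimum exists by compactness. It is nonincreasing in $k$, because a truncation can be put in triangular form and then truncated again. Let $k_n^*$ be the least $k$ with $\rho_{n,k}=0$, and put $k_n^*=n$ if there is none. Thus $k_n^*$ is the least codimension of a nilpotent compression of $\bd U$. We write $\log_2$ for the logarithm to base two.

\begin{theorem}\label{nil}
There is an absolute constant $C$ such that, for every sequence $\omega_n\to\infty$,
\[
P\Big(\log_2n-\tfrac34\log_2\log n-\omega_n\le k_n^*\le \log_2n+C\sqrt{\log n}\,\log\log n\Big)\to1.
\]
\end{theorem}

The next theorem describes what can be achieved below this threshold.

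\begin{theorem}\label{gap}
Assume that $1\le k_n<n$, $k_n\to\infty$ and $k_n/\log n\to c\in[0,\infty]$. Then
\[
\frac{\log(1-\rho_{n,k_n})}{\log n}\to\beta(c)-1\quad\mbox{in probability},
\]
where, with $c_*=2\log2/(\pi^2-2(\log2)^2)\approx0.156$,
\[
\beta(c)=\begin{cases}
\frac12\big(\sqrt{1+2\pi^2c^2}-1\big),&0\le c\le c_*,\\[2pt]
c\log2,&c_*\le c\le1/\log2,\\[2pt]
1,&c\ge1/\log2.
\end{cases}
\]
\end{theorem}

\noindent{\bf Remark 2.} Let $k_n$ be as in Theorem~\ref{gap}, with $k_n=n^{o(1)}$. The lower bound $\rho(\bd A)\ge1-n^{-1+o(1)}$ contained in \eqref{fixed} extends to all bases simultaneously if and only if $c=0$. The weaker conclusion $\rho(\bd A)\to1$ extends to all bases if $c<1/\log2$, and it does not if $c>1/\log2$. We do not determine the second-order term of $k_n^*$. Nor do we treat the minimum over permutations of the standard basis only.

\medskip

\noindent{\bf Remark 3.} The joint density used in~\cite{JQ,GQ,MQ} is not available when the basis depends on $\bd U$. We work with the polynomial
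\[
p(z,w)=\det\big(\bd I-\bd V^*\bd U\bd V(z\bd I_{n-k}\oplus w\bd I_k)\big).
\]
It has no zeros in the open bidisk, and $p(z,z)=\det(\bd I-z\bd U)$ while $p(z,0)=\det(\bd I-z\bd A)$. This forces the ratio of the last two polynomials to have modulus at most $2^k$ and argument at most $\pi k/2$. The two constraints produce the two nonconstant pieces of $\beta$.

The main work is to show that there is no other obstruction, to the precision of the theorems. We split the eigenvalues of $\bd U$ into balanced classes, construct a suitable polynomial $p$ for each class, and recover a basis from a determinantal representation theorem~\cite{Kummert,GKVW}.

Three further devices are borrowed. The positive quadrature in Lemma~\ref{half} follows the method of Mhaskar, Narcowich and Ward~\cite{MNW}. Adding a zero-free polynomial to its reflection is the standard way to produce Lee--Yang polynomials; see Ruelle~\cite{Ruelle}. Lemma~\ref{high} uses the multiscale second moment method of Kistler~\cite{Kistler}, which Arguin, Belius and Bourgade~\cite{ABB} applied to $\det(\bd I-z\bd U)$. Part (a) of that lemma is a mesoscopic form of their lower bound, in line with the predictions of Fyodorov and Keating~\cite{FK}.

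\section{Proofs}\label{proof}

We write $\D$ for the open unit disk and $\T$ for the unit circle. Angles and their distances are taken modulo $2\pi$, and functions on $\T$ are also regarded as functions of the angle. The logarithm of a zero-free analytic function equal to $1$ at the origin is the branch that vanishes there. An event holds {\it with high probability} if its probability tends to one. Constants $C$ may change from line to line and may depend on fixed parameters, but not on $n$. All $O(\cdot)$ and $o(\cdot)$ terms have uniform nonrandom bounds on the events considered, and $n$ is always large.

We start with the results that we quote.

\begin{lemma}[{\cite[Theorem 2.1]{GKVW}}]\label{detrep}
Let $p(z,w)$ be a nonconstant polynomial of degree $n_1$ in $z$ and $n_2$ in $w$, with $p(0,0)=1$ and no zeros in $\D^2$. Then $p(z,w)=\det(\bd I-\bd K(z\bd I_{n_1}\oplus w\bd I_{n_2}))$ for a matrix $\bd K$ of order $n_1+n_2$ and operator norm at most $1$.
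\end{lemma}

Let $Z_1,Z_2,\ldots$ be independent standard complex normal variables, so that $E|Z_j|^2=1$, and put $\chi(z)=\det(\bd I-z\bd U)$.

\begin{lemma}\label{cue}
{\rm (i) (Johansson~\cite{Joh}; see also \cite[Chapter 6]{Simon})} If the complex numbers $c_j$ decay exponentially, then
\[
E\exp\Big(\re\sum_{j\ge1}c_j\frac{\tr\bd U^j}{\sqrt j}\Big)\le\exp\Big(\frac14\sum_{j\ge1}|c_j|^2\Big).
\]
{\rm (ii) (Diaconis and Shahshahani~\cite{DS}; Diaconis and Evans~\cite{DE})} Consider a product of traces $\tr\bd U^j$ and their conjugates in which the exponents $j\ge1$ add up to at most $n$. Its expectation is unchanged when each $\tr\bd U^j$ is replaced by $\sqrt jZ_j$.

\noindent{\rm (iii) (Chhaibi, Madaule and Najnudel~\cite[Theorem 1.2]{CMN})} The variables $\max_{\T}\log|\chi|-\log n+\frac34\log\log n$ are tight.
\end{lemma}

We also use two classical inequalities; see \cite[Chapter 14]{RS}. Bernstein's inequality gives $\int|T'|\le M\int|T|$ over a period, for a trigonometric polynomial $T$ of degree at most $M$. Szeg\H{o}'s inequality gives $\max_\T|P'|\le M\max_\T|\im P|$ for a polynomial $P$ of degree at most $M$.

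For $z\in\D$ define
\[
X(z)=\log\chi(z)=-\sum_{j\ge1}\frac{\tr\bd U^j}{j}z^j,\qquad \Gamma(z)=-\sum_{j\ge1}\frac{Z_j}{\sqrt j}z^j,\qquad X_s(z)=X((1-s)z).
\]
If $S$ is a finite linear combination of values of $X$, let $S^\Gamma$ be the same combination of values of $\Gamma$. Put $\langle S,S'\rangle=E\,S^\Gamma\overline{S'^{\,\Gamma}}$ and $\|S\|^2=\langle S,S\rangle$. Lemma~\ref{cue}(i) gives
\begin{equation}\label{tail}
P(\re S\ge x)\le e^{-x^2/\|S\|^2},\qquad x>0.
\end{equation}
Applying this to $\lceil\log n\rceil$ equally spaced rotations of $S$, we get
\begin{equation}\label{tail2}
P(|S|\ge x+1)\le\lceil\log n\rceil e^{-x^2/\|S\|^2},\qquad 0<x\le2\log n.
\end{equation}
Since $\langle X(z),X(z')\rangle=-\log(1-z\overline{z'})$, we have
\begin{equation}\label{dist}
\|X(z)-X(z')\|^2=\log\Big(1+\frac{|z-z'|^2}{(1-|z|^2)(1-|z'|^2)}\Big).
\end{equation}
For $0<t<s\le1/2$ put $W_{s,t}(\theta)=X_t(e^{i\theta})-X_s(e^{i\theta})$. Then, for $0<r\le1/2$,
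\begin{equation}\label{cov}
\|W_{s,t}(\theta)\|^2=\log\frac st+O(1),\qquad
|\langle W_{s,t}(\theta),X_r(e^{i\theta'})\rangle|\le\frac{Cs}{r+|\theta-\theta'|}.
\end{equation}
The second bound follows by integrating the derivative of $\log(1-z\overline{z'})$ along a radius.

For the rest of the paper we set
\[
L=\lceil\sqrt{\log n}\,\log\log n\rceil,\qquad\sigma=\frac{(\log n)^4}{n},\qquad n=LN+L'\ \mbox{ with }1\le L'\le L.
\]

All our lower bounds come from the following deterministic fact.

\begin{lemma}\label{necessary}
If $\bd A$ is a $k$-truncation of $\bd U$ and $u(z)=X(z)-\log\det(\bd I-z\bd A)$, then $\re u\le k\log2$ and $|\im u|\le\pi k/2$ on $\D$.
\end{lemma}

\pf The polynomial $p$ in Remark 3 has no zeros in $\D^2$ and has degree at most $k$ in $w$. For fixed $z\in\D$ we can therefore write $p(z,w)=p(z,0)\prod_{j=1}^k(1-\alpha_jw)$ with $|\alpha_j|\le1$. Following $\log p$ from $(z,0)$ to $(z,z)$ gives $u(z)=\sum_j\log(1-\alpha_jz)$, with principal values. \done

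\begin{lemma}\label{regular}
There is an event $\Omega_n$ of high probability on which the zeros of $\chi$ are distinct and
\begin{equation}\label{modulus}
|X(z)-X(z')|^2\le C\big(1+\|X(z)-X(z')\|^2\big)\log n\quad\mbox{for }|z|,|z'|\le1-1/n.
\end{equation}
On $\Omega_n$ we also have
\begin{gather}
|X(z)|\le C\log n,\quad(1-|z|)|X'(z)|\le C\sqrt{\log n}\quad\mbox{for }|z|\le1-2/n,\label{bloch}\\
X-X_\sigma=o(L)\ \mbox{ for }|z|\le1-2/n,\qquad\im(X-X_\sigma)=o(L)\ \mbox{ on }\D,\label{smooth}
\end{gather}
and every arc of length $t\le\sigma$ contains $nt/(2\pi)+o(L)$ zeros of $\chi$.
\end{lemma}

\pf By \eqref{tail}, $P(|S|>5\|S\|\sqrt{\log n})\le4n^{-12}$. Apply this to the $O(n^8)$ pairs from an $n^{-2}$-net of the disk $|z|\le1-1/n$. On this disk $|X'|\le n^2$, and $\|X(z)-X(z')\|\le1$ when $|z-z'|\le n^{-2}$. This proves \eqref{modulus}.

Taking $z'=0$ gives the first bound in \eqref{bloch}. Cauchy's estimate on a circle of radius $(1-|z|)/2$ gives the second. The first bound in \eqref{smooth} holds because $\|X(z)-X_\sigma(z)\|^2=O(\log\log n)$ there.

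For the second bound in \eqref{smooth}, let $z=(1-2/n)e^{i\theta}$ and $z'=re^{i\theta}$ with $|z|\le r<1$. For each zero $\zeta$ of $\chi$ put $x_\zeta=(z'-z)/(\zeta-z)\in\D$. Then $X(z')-X(z)=\sum\log(1-x_\zeta)$, and
\[
\sum x_\zeta=-(z'-z)X'(z),\qquad
\sum|x_\zeta|^2\le\frac2n\sum\frac{1-|z|^2}{|\zeta-z|^2}=\frac2n\big(n-2\re(zX'(z))\big).
\]
Both sums are $O(\sqrt{\log n})$ by \eqref{bloch}. Since $|\im(\log(1-x)+x)|\le C|x|^2$ on $\D$, we get $\im(X(z')-X(z))=O(\sqrt{\log n})$. Also $X(z)-X_\sigma(z')=o(L)$ by \eqref{modulus}, so \eqref{smooth} follows.

Finally, $\im X(e^{i\theta})$ has slope $n/2$ between zeros and jumps by $-\pi$ at each zero. By \eqref{bloch} and \eqref{smooth} it varies by $o(L)$ over an arc of length at most $\sigma$. This gives the count. \done

We now make the number of zeros divisible by $L$. For each $L'$-th root of unity, set aside the nearest zero of $\chi$. On $\Omega_n$ it lies within distance $L/n$ of that root, so these zeros are at least $3/L$ apart. Let $D(z)$ be the sum of $\log(1-z/\zeta)$ over the zeros $\zeta$ set aside, and put
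\[
Y=X-D.
\]
We define $Y_s$ and $D_s$ in the same way as $X_s$.

\begin{lemma}\label{aside}
On $\Omega_n$, the bounds \eqref{smooth} hold with $Y$ in place of $X$, and
\begin{equation}\label{Ybound}
|Y(z)|\le C\log n,\qquad|Y'(z)|\le CL/\sigma\qquad\mbox{for }|z|\le1-\sigma/2.
\end{equation}
Moreover, $\max_\T|Y_\sigma|\le\log n+CL$ with high probability.
\end{lemma}

\pf Given $z\in\D$, all but at most one of the zeros set aside are at distance at least $1/L$ from $z$. Together they contribute $O(\sigma L^2)$ to $D-D_\sigma$. The remaining one contributes at most $\pi$ to the imaginary part, and $O(\log\log n)$ to the real part if $|z|\le1-2/n$. Thus \eqref{smooth} holds for $Y$.

For $|z|\le1-\sigma/2$ we have $|D'|\le2L/\sigma$ and
\[
D(z)=\log(1-z^{L'})+O\big(L^2/(n\sigma)\big)=\log(1-z^{L'})+o(1).
\]
This proves \eqref{Ybound}.

Take $\lceil2\pi/\sigma\rceil$ equally spaced points on the circle $|z|=1-\sigma$. To each such point $z$ attach a nearest $L'$-th root of unity $\omega$, and the number $s\in\{1,\frac12,\frac14,\ldots\}$ with $s<|z-\omega|\le2s$. Then $s\ge\sigma/2$. Since $|z-\omega|\le C|1-z^{L'}|$, we have $|D(z)|\le\log(1/s)+C$. By \eqref{dist},
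\[
\|X(z)-X_s(\omega)\|^2\le v_s:=\log(11s/\sigma),\qquad\|X_s(\omega)\|^2\le\log n.
\]
There are $O(L\log n)$ pairs $(\omega,s)$, each attached to $O(e^{v_s})$ points. By \eqref{tail2}, the inequalities
\[
|X(z)-X_s(\omega)|\le v_s+L+1,\qquad|X_s(\omega)|\le L+1
\]
hold at all the points, except with probability $O\big(L(\log n)^2(e^{-2L}+e^{-L^2/\log n})\big)=o(1)$. Adding the three bounds gives $|Y(z)|\le\log n+2L+C$. The derivative bound in \eqref{Ybound} extends this to the whole circle at a cost of $CL$. \done

Put $f=Y_\sigma/L$. The next lemma divides the remaining zeros into classes that contribute almost equally to $Y$.

\begin{lemma}\label{classes}
On $\Omega_n$ there is a factorization $e^Y=\chi_1\cdots\chi_L$ into polynomials of degree $N$ with $\chi_\nu(0)=1$. The angles of consecutive zeros of each $\chi_\nu$ differ by at most $8\pi/N$, and
\[
|\im(\log\chi_\nu-f)|\le7\ \mbox{ on }\D,\qquad
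|\log\chi_\nu-f|\le\frac{180}{N(1-|z|)}+o(1)\ \mbox{ for }|z|\le1-\frac1N.
\]
\end{lemma}

\pf List the angles of the zeros of $e^Y$ as $\varphi_1<\cdots<\varphi_{LN}<\varphi_1+2\pi$, and continue the list periodically. Put $\Delta=4\pi/N$. By Lemma~\ref{regular} an arc of length $\Delta$ contains $2L+o(L)$ of them, so $\varphi_{j+L}-\varphi_j\le\Delta$.

Cut $\varphi_1,\ldots,\varphi_{LN}$ into $N$ consecutive blocks of size $L$. Going through the blocks in order, give one angle to each class. The smallest angle goes to the class with the largest sum of angles so far, the second smallest to the class with the second largest sum, and so on. For any two classes, the old difference of sums and its increment have opposite signs. By induction the sums never differ by more than $\Delta$. Consecutive angles of one class lie in adjacent blocks, so they differ by at most $2\Delta$.

Fix classes $\nu,\mu$. Let $d(\theta)$ be the number of angles of class $\nu$ in $[\varphi_1,\theta]$ minus that of class $\mu$. Then $|d|\le1$. The integral $\int_{\varphi_1}^\theta d$ has modulus at most $\Delta$ at the end of each block, and at most $2\Delta$ everywhere. With $K(\theta)=ze^{-i\theta}/(1-ze^{-i\theta})$,
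\[
\log\chi_\nu(z)-\log\chi_\mu(z)=-i\int_{\varphi_1}^{\varphi_1+2\pi}d(\theta)K(\theta)\,d\theta.
\]
As $1+2\re K$ is the Poisson kernel, the imaginary part has modulus at most $2\pi$. Also $|K|\le1/(1-|z|)$ and $\int|K'|\le2\pi/(1-|z|)$, so integration by parts bounds the whole expression by $14\Delta/(1-|z|)$. Averaging over $\mu$ gives the same bounds for $\log\chi_\nu-Y/L$. Now use \eqref{smooth} for $Y$. \done

\begin{lemma}\label{half}
Let $\chi_\nu$ be as in Lemma~\ref{classes}, with leading coefficient $\omega$. There is a polynomial $h$ of degree at most $59N/60$, without zeros in $\D$, such that
\[
\chi_\nu(z)=h(z)+\omega z^N\overline{h(1/\bar z)}\qquad\mbox{and}\qquad\Big|\frac{\chi_\nu(z)}{h(z)}-1\Big|\le|z|^{N/60}\ \mbox{ on }\D.
\]
\end{lemma}

\pf Let $\zeta_1,\ldots,\zeta_N$ be the zeros of $\chi_\nu$ and let $M=\lfloor N/60\rfloor$. We claim that there are weights $w_j\ge0$ with sum $1$ such that $\sum_jw_j\zeta_j^l=0$ for $1\le l\le M$. Otherwise a separating hyperplane gives a real trigonometric polynomial $T$, of degree at most $M$ and with mean zero, that is positive at every $\zeta_j$. On an arc $I$ between consecutive zeros its negative part satisfies $T_-\le\int_I|T'|$. Bernstein's inequality then gives
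\[
\frac12\int|T|=\int T_-\le\frac{8\pi}N\int|T'|\le\frac{8\pi}{60}\int|T|,
\]
a contradiction.

Put $R(z)=\sum_jw_j/(1-z/\zeta_j)$ and $h=\chi_\nu R$. The claim gives $R=O(z^{-M-1})$ at infinity, so $\deg h\le N-M-1$. It also gives $R=1+O(z^{M+1})$ at zero. On $\D$ we have $\re R>1/2$, that is, $|1/R-1|<1$. The Schwarz lemma yields the stated inequality. On $\T$, away from the zeros, $R+\bar R=1$ and $\omega z^N\overline{\chi_\nu}=\chi_\nu$, which gives the identity. \done

The following lemma is an approximate converse of Lemma~\ref{necessary}. It is the main step of the paper.

\begin{lemma}\label{construct}
Suppose that $\Omega_n$ holds. Let $k$ be a multiple of $L$ with $C^{-1}\log n\le k\le C\log n$, and let $\sigma\le\gamma\le1$. Let $g$ be analytic on $|z|\le1+2\gamma$, with $g(0)=0$ and $|g|\le C\log n$ there. Assume that
\begin{equation}\label{hyp}
\Big|\exp\Big(\frac{Y_\sigma-g}{k}\Big)-1\Big|\le1-\frac1{\log n}\qquad\mbox{on }\T.
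\end{equation}
Then, for large $n$, $\bd U$ has a $k'$-truncation $\bd A$ with $k'\le k+C_0L$ and $\rho(\bd A)\le1/(1+\gamma)$, where $C_0$ is an absolute constant. If $g=0$, then $\bd A$ can be taken nilpotent.
\end{lemma}

\pf Put $\kappa=k/L$, which is $o(\sqrt{\log n})$.

\smallskip
{\it Step 1: the slowly varying factors.} Define $\phi$ and $\psi$ by
\[
1+z\phi(z)=\exp\Big(\frac{Y_\sigma(z)-g(z)}{k}\Big),\qquad\psi=\frac{\phi}{1+z\phi}.
\]
By \eqref{Ybound} both are analytic and bounded by a constant on $|z|\le1+\sigma/2$. By \eqref{hyp}, $|\phi|\le1-1/\log n$ on $\overline\D$. Note that
\[
e^f=e^{g/L}(1+z\phi)^\kappa,\qquad1+(w-z)\psi=\frac{1+w\phi}{1+z\phi}.
\]
Let $\tilde\phi$, $\tilde\psi$ and $a$ be the Taylor polynomials of order $M=\lfloor N/\log n\rfloor$ of $\phi$, $\psi$ and $e^{g/L}$. Since $\sigma M\sim(\log n)^3/L$, the errors are at most $e^{-(\log n)^2}$. This holds on $\overline\D$ for the first two, and on $|z|\le1+\gamma$ for the third. In particular $a$ has no zeros in $|z|\le1+\gamma$. If $g=0$, then $a=1$.

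Define the polynomials
\[
F(z,w)=(1+w\tilde\phi(z))^\kappa,\qquad G(z,w)=(1+(w-z)\tilde\psi(z))^\kappa.
\]
Then $F(z,0)=1$ and $G(z,z)=1$. Because $|1+w\phi|\ge1/\log n$ on $\overline\D^2$, we have
\begin{equation}\label{FG}
e^{f(z)}G(z,w)=(1+o(1))\,a(z)F(z,w)\ne0\qquad\mbox{on }\overline\D^2.
\end{equation}

\smallskip
{\it Step 2: a local factor of bounded degree in $w$.} Fix a class $\nu$, take $h$ and $\omega$ from Lemma~\ref{half}, and put $v=\log h-f$ and $\eta=2^{-34}$. By Lemmas~\ref{classes} and~\ref{half} there is an absolute constant $m\ge1$ such that, with $s=m/N$,
\begin{equation}\label{v}
|\im v|\le9\ \mbox{ on }\D,\qquad|v|\le\eta\ \mbox{ for }|z|\le1-s.
\end{equation}
The Schwarz--Pick lemma for a strip gives $|v'(z)|\le12/(1-|z|)$. By \eqref{Ybound}, $f$ changes by $o(1)$ over distances $O(s)$ within $|z|\le1+\sigma/2$.

Let $z\in\T$ and $w\in\D$. Put $x=|w-z|/2\in(0,1)$ and $\zeta=z+s(w-z)$. From
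\[
1-|\zeta|^2=s(1-|w|^2)+s(1-s)|w-z|^2
\]
we get $1-|\zeta|\ge sx^2$. Integrating $v'$ along a radius and using \eqref{v} gives $|v(\zeta)|\le\eta+24\log(1/x)$. Hence
\begin{equation}\label{hlower}
|h(\zeta)|\ge\tfrac34x^{24}|e^{f(z)}|.
\end{equation}

We also need an upper bound for $h$ near $z$. Put $r=1-4s$. For $|\alpha|\le1$ and $r\le t\le1/r$,
\[
\frac{|1-\alpha t|^2}{t}-\frac{|1-\alpha r|^2}{r}=(t-r)\Big(|\alpha|^2-\frac1{tr}\Big)\le0,
\]
so $|1-\alpha t|\le|1-\alpha r|/r$. Apply this to the linear factors of $h$. For $|z'-z|\le4s$ it gives
\[
|h(z')|\le r^{-N}|h(rz'/|z'|)|\le e^{5m}|e^{f(z)}|.
\]
Fix an integer $d\ge24$ with $e^{5m}2^{-d}\le\eta$. It is an absolute constant. Define
\[
H(z,w)=\sum_{j=0}^d\frac{h^{(j)}(z)}{j!}s^j(w-z)^j.
\]
Then $H(z,z)=h(z)$ identically. Cauchy's estimates give
\[
|H(z,w)-h(\zeta)|\le e^{5m}|e^{f(z)}|\sum_{j>d}(x/2)^j\le\eta x^{24}|e^{f(z)}|.
\]
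Together with \eqref{hlower} and \eqref{v}, this yields
\begin{equation}\label{H}
|H(z,w)|\ge\tfrac12x^{24}|e^{f(z)}|\ \mbox{ on }\T\times\D,\qquad|H(z,0)e^{-f(z)}-1|\le3\eta\ \mbox{ on }\overline\D.
\end{equation}
The second bound is obtained on $\T$ and extended by the maximum principle.

\smallskip
{\it Step 3: making the value at $w=0$ exact.} By \eqref{FG} and \eqref{H}, the function
\[
\Phi(z)=\frac{a(z)}{H(z,0)G(z,0)}
\]
is analytic on $\overline\D$, with $\Phi(0)=1$ and $|\Phi-1|\le4\eta$. Write its Taylor polynomial of order $23$ as $1-zT(z)$. Then $|T|\le92\eta$ on $\overline\D$. Put
\[
q_0(z,w)=H(z,w)G(z,w)\big(1+(w-z)T(z)\big),\qquad\Delta(z)=a(z)-q_0(z,0).
\]
We have $\Delta=H(z,0)G(z,0)(\Phi-1+zT)$. Hence $\Delta$ is divisible by $z^{24}$, and $|\Delta|\le100\eta|a|$ on $\T$. Therefore
\[
q(z,w)=q_0(z,w)+z^{-24}\Delta(z)(z-w)^{24}F(z,w)
\]
is a polynomial, and
\begin{equation}\label{q}
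q(z,z)=h(z),\qquad q(z,0)=a(z).
\end{equation}

On $\T\times\D$, \eqref{FG} and \eqref{H} give $|q_0|\ge\frac14x^{24}|aF|$, while
\[
|q-q_0|\le100\eta\,2^{24}x^{24}|aF|<\tfrac1{10}x^{24}|aF|.
\]
So $q$ has no zeros on $\T\times\D$. By the argument principle, the number of zeros of $q(\cdot,w)$ in $\D$ does not depend on $w\in\D$. At $w=0$ it is zero. Thus $q$ has no zeros on $\overline\D\times\D$.

\smallskip
{\it Step 4: the matrix.} Put $\kappa'=\kappa+d+2$. The degree of $q$ in $w$ is at most $\kappa'-1$. Its degree in $z$ is at most $59N/60+O(\kappa M)\le N-\kappa'$. Hence
\[
\tilde q(z,w)=z^{N-\kappa'}w^{\kappa'-1}\,\overline{q(1/\bar z,1/\bar w)}
\]
is a polynomial. We have $|\tilde q|\le|q|$ on $\D^2$. Indeed, for $t<1$ the polynomial $q(z,tw)$ has no zeros on $\overline\D^2$, and its reflection has the same modulus on $\T^2$. Apply the maximum principle to their ratio and let $t\to1$.

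It follows that $p=q+\omega w\tilde q$ has no zeros in $\D^2$. By \eqref{q} and Lemma~\ref{half},
\[
p(z,z)=\chi_\nu(z),\qquad p(z,0)=a(z).
\]
The degrees of $p$ are exactly $N-\kappa'$ and $\kappa'$, since the coefficient of $z^{N-\kappa'}w^{\kappa'}$ is $\omega$. Lemma~\ref{detrep} gives a contraction $\bd K_\nu$ of order $N$ with $\det(\bd I-z\bd K_\nu)=\chi_\nu(z)$. Its upper left block $\bd A_\nu$ of order $N-\kappa'$ satisfies $\det(\bd I-z\bd A_\nu)=a(z)$. Since $|\det\bd K_\nu|=1$, the contraction $\bd K_\nu$ is unitary.

Unitary matrices with the same characteristic polynomial are unitarily equivalent. So $\bd U$ is equivalent to $\bd K_1\oplus\cdots\oplus\bd K_L\oplus\bd K_0$, where $\bd K_0$ has order $L'$ and corresponds to the zeros set aside. Thus $\bd A=\bd A_1\oplus\cdots\oplus\bd A_L$ is a $k'$-truncation with $k'=L\kappa'+L'\le k+(d+3)L$. Both conclusions follow from $\det(\bd I-z\bd A)=a(z)^L$. \done

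The case $g=0$ will be enough for Theorem~\ref{nil}. For Theorem~\ref{gap} we must choose $g$, and this requires bounds on the fine scales of $Y$. Define
\[
\tau(b)=\max\Big\{\frac b{\log2},\ \frac{\sqrt{2b(1+b)}}\pi\Big\},\qquad0\le b\le1.
\]
This function is continuous and strictly increasing, and its inverse is the restriction of $\beta$ to $[0,1/\log2]$.

\begin{lemma}\label{sparse}
Fix $0<b<1$ and $\eps>0$. Put $\ell=n^{b-1}$ and $W=Y_\sigma-Y_\ell$ on $\T$. There are constants $\delta\in(0,1-b)$ and $J$ such that, with high probability:

\noindent{\rm (a)} $|\im W(\theta)-\im W(\theta')|\le(\sqrt{2b(1+b)}+\eps)\log n$ whenever $|\theta-\theta'|\le4\ell$;

\noindent{\rm (b)} in every arc of length $n^\delta\ell$, the set where $|W|>(b+\eps)\log n$ can be covered by $J$ arcs of length $2\ell$.
\end{lemma}

\pf Work on $\Omega_n$ with a grid of $\lceil2\pi/\sigma\rceil$ equally spaced angles. By \eqref{bloch}, moving to the nearest grid point changes $X_\sigma$ and $X_\ell$ by $o(\log n)$.

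(a) We have $|\im D|\le\pi L/2$, and $X_\ell$ changes by $O(\sqrt{\log n})$ over a distance $5\ell$. So it is enough to bound $\im S$, where $S=X_\sigma(e^{i\theta})-X_\sigma(e^{i\theta'})$ and $\theta,\theta'$ are grid points within $5\ell$ of each other. There are $O(n^{1+b})$ such pairs, and $\|S\|^2\le2b\log n$ by \eqref{dist}. By \eqref{tail}, $\im S$ exceeds $(\sqrt{2b(1+b)}+\eps/2)\log n$ with probability $o(n^{-1-b})$.

(b) Take $0<\delta<\min(\eps/3,1-b)$ and an integer $J>3/\eps$. At most one of the zeros set aside lies within $\ell$ of a given arc of length $n^\delta\ell$. Use one covering arc for its $\ell$-neighborhood. On the rest of the given arc, $W=W_{\ell,\sigma}+O(L)$.

If $J-1$ further arcs do not suffice, there are grid points $\theta_1,\ldots,\theta_J$ in an arc of length $2n^\delta\ell$, at mutual distances at least $\ell/2$, with $|W_{\ell,\sigma}(\theta_j)|\ge(b+\eps/2)\log n$. For suitable $\omega_j$ from a fixed finite subset of $\T$, the sum $S=\sum_j\omega_jW_{\ell,\sigma}(\theta_j)$ then has $\re S\ge J(b+\eps/3)\log n$. By \eqref{cov}, $\|S\|^2\le Jb\log n+O(1)$. So each choice has probability $O(n^{-J(b+2\eps/3)})$ by \eqref{tail}. There are $O(n^{1+J(b+\delta)})$ choices, and the total probability tends to zero. \done

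\begin{lemma}\label{upper}
If $0<b<1$ and $c>\tau(b)$, then with high probability $\rho_{n,k}\le1-n^{b-1}/(2\log n)$ for all $k$ with $c\log n\le k<n$.
\end{lemma}

\pf Fix $c'\in(\tau(b),c)$ and let $k$ be a multiple of $L$ with $k\sim c'\log n$. Put $\ell=n^{b-1}$ and $\gamma=\ell/\log n$. By monotonicity and Lemma~\ref{construct}, it is enough to construct $g$ for this $k$ and $\gamma$. We start from $Y_\ell$ and correct first its imaginary part and then its real part.

Let $\xi=(Y_\sigma-Y_\ell)/k$ on $\T$, so that $|\xi|\le C$. By Lemma~\ref{sparse} there is a fixed $\eps\in(0,1/10)$ for which the following holds with high probability. The oscillation of $\im\xi$ on every arc of length $4\ell$ is at most $\pi-6\eps$, and the set
\[
\mathcal E=\{\theta:|\xi(\theta)|>\log2-4\eps\}
\]
has the covering property in (b). Let $\mathcal E_R$ be the $R\ell$-neighborhood of $\mathcal E$. For fixed $R$ it meets every arc of length $n^\delta\ell$ in measure $O(\ell)$, so its total measure is $O(n^{-\delta})$.

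\smallskip
{\it The imaginary part.} Place equally spaced nodes on the circle, with spacing between $\ell$ and $2\ell$. At each node, consider the real numbers $y$ such that $|\im\xi-y|\le\pi/2-3\eps$ on both adjacent arcs. They form a nonempty closed interval. Let $u$ take the value of least modulus in this interval, and interpolate linearly between nodes. Then
\[
|\im\xi-u|\le\pi/2-3\eps,\qquad|u|\le C,\qquad|u'|\le C/\ell,\qquad u=0\mbox{ outside }\mathcal E_4.
\]
Consider the Herglotz integral
\[
\mathcal Hu(z)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}\,u(t)\,dt,\qquad z=re^{i\theta}\in\D.
\]
Its kernel is bounded by $C/|t-\theta|$. By the covering property, for $R\ge1$ the range $|t-\theta|\ge R\ell$ contributes at most $C/R+Cn^{-\delta}\log n$. The range $|t-\theta|<\ell$ contributes $O(1)$. To see this, write $u(t)=u(\theta)+O(|t-\theta|/\ell)$, and note that the real part of the kernel is the Poisson kernel while its imaginary part is odd in $t-\theta$.

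Thus $|\mathcal Hu|\le C$ on $\D$, and we can fix $R$ so that $|\mathcal Hu(re^{i\theta})|\le\eps$ for $\theta\notin\mathcal E_R$. Put $g_1(z)=i\,\mathcal Hu((1-3\gamma)z)$. Then $g_1(0)=o(1)$. Since $\gamma=o(\ell)$, we have $\im g_1=u+o(1)$ on $\T$.

\smallskip
{\it The real part.} Put $S(z)=(\log n)\,\mathcal H1_{\mathcal E_{R+1}}((1-3\gamma)z)$. Then $\re S\ge0$ and $S(0)=o(1)$, and $\re S\ge\frac12\log n$ at the points of $\mathcal E_R$. For a constant $T>1$ let
\[
g_2=\eps\log\frac{1+S}{1+S/T},
\]
with the principal value. Then $|\im g_2|\le\eps\pi/2$, $0\le\re g_2\le\eps\log T$ and $g_2(0)=o(1)$. On $\mathcal E_R$ we have $\re g_2=\eps\log T+o(1)$.

\smallskip
{\it Verification.} Define
\[
g=Y_\ell+k\big(g_1+g_2-g_1(0)-g_2(0)\big).
\]
This function vanishes at zero, and it is analytic and $O(\log n)$ on $|z|\le1+2\gamma$. On $\T$, the quantity $x=(Y_\sigma-g)/k=\xi-g_1-g_2+o(1)$ is bounded.

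On $\mathcal E_R$ we have $|\im x|\le\pi/2-\eps$ and $\re x\le C-\eps\log T$, with $C$ independent of $T$. Fix $T$ so large that $e^{\re x}\le\sin\eps$ there. Then
\[
|e^x-1|^2=1-e^{\re x}\big(2\cos(\im x)-e^{\re x}\big)\le1-e^{\re x}\sin\eps.
\]
Outside $\mathcal E_R$ we can write $e^x=\lambda e^{x_0}$, where $\lambda=e^{-\re g_2}\in[T^{-\eps},1]$ and $|x_0|\le\log2-\eps$. Then
\[
|e^x-1|\le1-\lambda+\lambda(e^{|x_0|}-1)\le1-2\lambda(1-e^{-\eps}).
\]
In both cases $|e^x-1|$ is at most a constant smaller than $1$. So \eqref{hyp} holds. \done

For the matching lower bound we need points where the fine scales of $X$ are large.

\begin{lemma}\label{high}
Fix $0<b<1$ and $\eps>0$, and put $\ell=n^{b-1}$. With high probability:

\noindent{\rm (a)} some $z\in\D$ with $|z-(1-\ell)|\le2\ell$ satisfies $\re(X(z)-X(1-\ell))\ge(b-\eps)\log n$;

\noindent{\rm (b)} some $z,z'\in\D$ with $|z-z'|\le\ell$ satisfy $\im(X(z)-X(z'))\ge(\sqrt{2b(1+b)}-\eps)\log n$.
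\end{lemma}

\pf Fix a large integer $K$. Put $Q=n^{b/(K+2)}$ and $s_l=\ell Q^{-l-1}$ for $0\le l\le K$, so that $s_K=Q/n$. Let $W_l=W_{s_{l-1},s_l}$ for $1\le l\le K$, and
\[
\mathcal T=\Big\{\sum_{l=1}^{K-1}j_ls_l:\ j_l\mbox{ integers},\ 1\le j_l\le Q/4\Big\}\subset(0,s_0/3).
\]
Two elements of $\mathcal T$ whose digits first differ at $l=r$ are at least $s_r/2$ apart.

We treat both parts together, with the following choices of $d$, $n_0$ and a constant $y$:
\[
\mbox{(a) }\ d=1,\ n_0=\lfloor Q/3\rfloor,\ 0<y<1;\qquad
\mbox{(b) }\ d=2,\ n_0=\lfloor1/s_0\rfloor,\ 1<y<\sqrt{\frac{1+b}{2b}}.
\]
An index is a tuple $\alpha=(j,t_1,\ldots,t_d)$ with $1\le j\le n_0$ and $t_\nu\in\mathcal T$. Its angles are $\theta_\nu=(2j+\nu)s_0+t_\nu$. Its vector $V_\alpha\in\mathbb R^{dK}$ has coordinates $\re W_l(\theta_1)$ in case (a), and $\im W_l(\theta_1)$, $-\im W_l(\theta_2)$ in case (b), where $1\le l\le K$. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)$. Let $I_\alpha$ be the product of $\varphi(v-y\log Q)$ over the coordinates $v$ of $V_\alpha$, and let $\mathcal Z=\sum_\alpha I_\alpha$.

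\smallskip
{\it Reduction to the Gaussian field.} We claim that replacing $X$ by $\Gamma$ changes $EI_\alpha$ and $EI_\alpha I_{\alpha'}$ by $O(n^{-A})$ for every fixed $A$. All points involved have modulus at most $1-Q/n$. Cutting both power series at degree $n/\sqrt Q$ therefore costs $O(n^2e^{-\sqrt Q})$ in mean. After this cut, Lemma~\ref{cue}(ii) shows that the two versions of $(V_\alpha,V_{\alpha'})$ have the same moments up to order $2q$, where $q=\lfloor\sqrt Q/2\rfloor$.

By Taylor's formula, their characteristic functions at $\xi$ differ by at most $2(C|\xi|^2\log n)^q/q!$. This is at most $e^{-q}$ for $|\xi|\le Q^{1/8}$. The test function is a translate of a fixed smooth function of compact support, so its Fourier transform decays faster than any power. Fourier inversion proves the claim. The Gaussian first moments below are at least $n^{-C}$, so we may compute with $\Gamma$.

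\smallskip
{\it The two moments.} Put $\pi_n=Q^{-y^2}(\log Q)^{-1/2}$. Suppose a centered Gaussian vector of fixed dimension $m$ has covariance matrix $\frac12(\log Q)\bd I+O(1)$. The inverse matrix is $2(\log Q)^{-1}\bd I+O((\log Q)^{-2})$. Hence the density is comparable to $\pi_n^m$ at points whose coordinates are all $y\log Q+O(1)$. By \eqref{cov} this applies to $V_\alpha$, so $EI_\alpha$ is comparable to $\pi_n^{dK}$.

If $j\ne j'$, the covariances between $V_\alpha$ and $V_{\alpha'}$ are $O(1/|j-j'|)$ by \eqref{cov}. The same density calculation gives
\[
EI_\alpha I_{\alpha'}=\big(1+O(1/|j-j'|)\big)\,EI_\alpha\,EI_{\alpha'}.
\]

If $j=j'$, let $r_\nu$ be the first digit at which $t_\nu$ and $t'_\nu$ differ, with $r_\nu=K$ if they are equal. Put $r=\sum_\nu r_\nu$. Drop from $I_{\alpha'}$ the $r$ factors belonging to $\theta'_\nu$ with $l\le r_\nu$. The remaining coordinates of $V_{\alpha'}$ have $s_{l-1}\le2|\theta_\nu-\theta'_\nu|$, so by \eqref{cov} all covariances between distinct retained coordinates are $O(1)$. Thus $EI_\alpha I_{\alpha'}\le C\pi_n^{2dK-r}$. For given $r_1,\ldots,r_d$, such pairs form a fraction $O(n_0^{-1}Q^{d-r})$ of all pairs. Therefore
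\[
\frac{E\mathcal Z^2}{(E\mathcal Z)^2}\le1+o(1)+\frac{CQ^d}{n_0}\max_{d\le r\le dK}(Q\pi_n)^{-r}.
\]
In case (a) the last term is $O(1/(Q\pi_n))=o(1)$. In case (b) it is at most $n^{b-1}Q^{1+2K(y^2-1)+o(1)}$. This tends to zero if $K$ is large, since $2b(y^2-1)<1-b$. Hence $\mathcal Z>0$ with high probability.

\smallskip
{\it Conclusion.} If $I_\alpha>0$, the coordinates of $V_\alpha$ add up to at least $dyb\frac K{K+2}\log n$. Also $\sum_lW_l=X_{s_K}-X_{s_0}$. Take $z=(1-s_K)e^{i\theta_1}$ and, in case (b), $z'=(1-s_K)e^{i\theta_2}$.

In case (a) we have $0<\theta_1\le\ell$, and \eqref{modulus} gives $|X_{s_0}(e^{i\theta_1})-X(1-\ell)|\le CK^{-1/2}\log n$, with $C$ independent of $K$. In case (b) we have $|\theta_1-\theta_2|\le2s_0$, so $X_{s_0}(e^{i\theta_1})-X_{s_0}(e^{i\theta_2})=O(\sqrt{\log n})$. Both claims follow on taking $y$ close to its upper limit and then $K$ large. \done

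\begin{lemma}\label{lower}
If $0<b<1$ and $0<c<\tau(b)$, then with high probability $\rho_{n,k}>1-n^{b-1}$ for all $k\le c\log n$.
\end{lemma}

\pf Choose $b'\in(0,b)$ and $\eps>0$ such that
\begin{equation}\label{either}
c\pi<\sqrt{2b'(1+b')}-\eps\qquad\mbox{or}\qquad c\log2<b'-2\eps.
\end{equation}
Put $\ell=n^{b'-1}$, and apply Lemma~\ref{high} with $b'$ and $\eps$. Call $\theta$ {\it good} if part (a) holds for $e^{i\theta}\bd U$. By rotation invariance and Fubini's theorem, the normalized measure of the good angles tends to $1$ in probability. We work on the event that this measure exceeds $c/(c+\eps)$, that part (b) holds, and that $\Omega_n$ holds.

Suppose that a $k$-truncation $\bd A$ with $k\le c\log n$ has $\rho(\bd A)\le1-\gamma$, where $\gamma=n^{b-1}$. Let $g(z)=\log\det(\bd I-z\bd A)$ and $u=X-g$. Since $|\tr\bd A^j|\le n(1-\gamma)^j$, the Taylor polynomial $P$ of $g$ of order $\lceil3\gamma^{-1}\log n\rceil$ satisfies $|g-P|\le1$ and $|g'-P'|\le1$ on $\overline\D$. Lemma~\ref{necessary}, \eqref{bloch} and \eqref{smooth} give $|\im g|\le C\log n$ on $\D$. Szeg\H{o}'s inequality now yields $|g'|\le C(\log n)^2/\gamma$ on $\D$. Thus $g$ changes by $o(1)$ over any distance $O(\ell)$.

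Apply $|\im u|\le\pi k/2$ at the two points from Lemma~\ref{high}(b). This gives
\[
\pi k\ge\big(\sqrt{2b'(1+b')}-\eps\big)\log n-o(1).
\]

Next, $\re u((1-\ell)e^{i\theta})$ has mean zero in $\theta$ and is at most $c\log n$. It is therefore at least $-\eps\log n$ on a set of normalized measure at least $\eps/(c+\eps)$. This set contains a good angle $\theta$. For some $z\in\D$ within $2\ell$ of $(1-\ell)e^{i\theta}$ we then have
\[
k\log2\ge\re u(z)\ge\re u((1-\ell)e^{i\theta})+(b'-\eps)\log n-o(1)\ge(b'-2\eps)\log n-o(1).
\]
The last two displays contradict \eqref{either}. \done

\noindent{\it Proof of Theorem~\ref{nil}.} If a $k$-truncation $\bd A$ is nilpotent, then $\det(\bd I-z\bd A)=1$. Lemma~\ref{necessary} gives $k\log2\ge\max_\T\log|\chi|$, and the lower bound follows from Lemma~\ref{cue}(iii).

By Lemma~\ref{aside}, there is an absolute constant $C_1$ such that $\max_\T|Y_\sigma|\le\log n+C_1L$ with high probability. Let $k$ be the least multiple of $L$ with $k\log2\ge\log n+(C_1+1)L$. On $\T$,
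\[
|e^{Y_\sigma/k}-1|\le e^{|Y_\sigma|/k}-1\le2e^{-L/k}-1\le1-\frac1{\log n}.
\]
Lemma~\ref{construct} with $g=0$ and $\gamma=1$ gives $k_n^*\le k+C_0L=\log_2n+O(L)$. \done

\noindent{\it Proof of Theorem~\ref{gap}.} If $\beta(c)<b<1$, then $c<\tau(b)$. Lemma~\ref{lower}, applied with a constant between $c$ and $\tau(b)$, gives $1-\rho_{n,k_n}<n^{b-1}$ with high probability. When $\beta(c)=1$ we use the trivial bound $1-\rho_{n,k_n}\le1$.

If $0<b<\beta(c)$, then $c>\tau(b)$. Lemma~\ref{upper}, applied with a constant between $\tau(b)$ and $c$, gives $1-\rho_{n,k_n}\ge n^{b-1}/(2\log n)$ with high probability. When $c=0$, the standard basis gives the required bound by \eqref{fixed}. Letting $b$ tend to $\beta(c)$ proves the theorem. \done

\end{document}
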